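# Logarithmic and Near-Minimax Regret Bounds for Multi-Armed Bandits with Monotone Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can be the allocation rule of a truthful pay-per-click auction only if it is *monotone*: raising a bid must not cost the bidder any clicks. Monotone rules with logarithmic regret are known for stochastic clicks, and different monotone rules with square-root regret are known for adversarial clicks. Can a single monotone rule have both guarantees? We show that it can, for any number of arms $K$. Our rule is monotone in every round, for every realization of the clicks and of its own randomness. Its regret over $T$ rounds is $O(\sqrt{KT}\log^4T)$ against any oblivious adversary. On every stochastic instance, its regret is at most $\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T+o(\log T)$, where $\Delta_i$ are the suboptimality gaps. The first bound is minimax optimal up to logarithmic factors, and the second has the optimal order. Both carry over to an auction that is truthful for every realization of the clicks.

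## 1 Introduction

In a pay-per-click auction, a platform repeatedly chooses an advertisement and observes whether it is clicked. The platform does not know how often each advertisement attracts a click, so it faces a multi-armed bandit problem. It also does not know what a click is worth to each advertiser, so it must ask for bids. Payments that make honest bidding optimal exist only when each advertiser's clicks are nondecreasing in her own bid (Myerson, 1981).

Slivkins (2011) posed the design of low-regret bandit algorithms under this constraint as an open problem. The two classical regimes are now understood separately. Logarithmic regret is attainable for stochastic clicks (Babaioff et al., 2015), and square-root regret is attainable for adversarial clicks (arXiv:2612.32604). A platform, however, seldom knows which regime it is in. Without incentives it does not need to know, because *best-of-both-worlds* algorithms perform well in both (Bubeck and Slivkins, 2012). We ask whether this remains true under monotonicity.

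The usual approach is to discard arms that look bad, test them occasionally, and switch to an adversarial algorithm when a test detects a change. This breaks monotonicity. The precision with which an arm is tested depends on its gap, and hence on the bids. A higher bid therefore moves the switching time, which can affect the later allocation arbitrarily.

**Main contributions.**

(i) In Section 3, we introduce *robust monotonicity*. It requires the winner of a round to remain the winner when the competing bids are lowered by different but comparable factors. We construct a robustly monotone rule with near-minimax adversarial regret and polylogarithmic stochastic regret.

(ii) In Section 4, we reduce the stochastic regret to the optimal order $\log T$. Apparently suboptimal arms have their bids scaled down, and short random tests restore them one arm at a time. Robust monotonicity ensures that the combined rule is monotone. To our knowledge, no earlier monotone rule for general $K$ has both logarithmic stochastic regret and $\widetilde O(\sqrt T)$ adversarial regret.

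(iii) We obtain a truthful auction with the same regret guarantees.

### 1.1 Related Work

**Truthful bandit mechanisms.** Babaioff et al. (2014) and Devanur and Kakade (2009) introduced the model and proved lower bounds of order $T^{2/3}$ for deterministic truthful mechanisms. Babaioff et al. (2015) showed that randomized payments reduce truthfulness to monotonicity. They also designed NewCB, a monotone rule with logarithmic regret for stochastic clicks and no adversarial guarantee. We borrow two devices from NewCB: estimating from rounds designated independently of the bids, and forcing successive estimates to be consistent.

For adversarial clicks, Babaioff et al. (2014) obtained regret $O((K\log K)^{1/3}T^{2/3})$. The preprint arXiv:2612.32604 improves this to $O(\sqrt{KT\log(2K)})$, and reports an earlier $O(\sqrt T)$ bound for two arms due to Omar. Its worst-case bound is smaller than ours by logarithmic factors. We know of no logarithmic guarantee for that rule.

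**Best-of-both-worlds bandits.** Without monotonicity, simultaneous guarantees were obtained by Bubeck and Slivkins (2012) and Auer and Chiang (2016), and with optimal rates by Zimmert and Seldin (2021). From Auer and Chiang we take the idea of testing discarded arms at random times and paying for late detection with accumulated negative regret. Our analysis also uses following the perturbed leader (Kalai and Vempala, 2005) and its treatment through hazard rates (Abernethy et al., 2015).

## 2 Problem Setup

**Monotone allocation.** There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $i$ submits a bid $b_i>0$ before the first round. A *click table* specifies a value $\rho_i(t)\in[0,1]$ for every arm and round. In round $t$, an *allocation rule* chooses an arm $A_t$ using the bids, a random seed and its past observations. It then observes $\rho_{A_t}(t)$ and earns $b_{A_t}\rho_{A_t}(t)$.

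**Definition 1.** A rule is *pointwise monotone* if the following holds for every seed, click table, bid vector and round $t$: if $A_t=i$, then $A_t=i$ also after $b_i$ is increased.

This implies *ex-post monotonicity*, which only requires that, for every click table, the expected total clicks of arm $i$ be nondecreasing in $b_i$.

**Regret minimization.** All regret bounds are stated for bids in $(0,1]$. In the *adversarial setting*, the click table is arbitrary and fixed in advance, and
$$R^{\rm adv}(T):=\max_i\sum_{t=1}^Tb_i\rho_i(t)-\mathbb E\sum_{t=1}^Tb_{A_t}\rho_{A_t}(t).$$
In the *stochastic setting*, the vectors $\rho(t)$ are i.i.d. with mean $\mu$. We put $v^*:=\max_ib_i\mu_i$ and $\Delta_i:=v^*-b_i\mu_i$, and define
$$R^{\rm sto}(T):=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$
The optimal arm need not be unique. We assume that some gap is positive and write $\Delta_{\min}$ for the smallest positive gap.

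**Other notations.** Let $L:=1+\log T$ and $S_i(t):=\sum_{s\le t}\rho_i(s)$. We use $\wedge$ for minimum, $\vee$ for maximum, and $x_+:=x\vee0$. Ties are broken by the smallest index. The notation $O(\cdot)$ hides only universal constants.

## 3 A Robustly Monotone Rule

**Definition 2.** For $D\ge1$, a rule is *$D$-robust* if the following holds for every seed, click table and round $t$. If $A_t=i$ under bids $b$, then $A_t=i$ under any bids $b'$ such that, for some $\delta>0$,
$$e^{\delta}\le\frac{b_i'/b_j'}{b_i/b_j}\le e^{D\delta}\qquad\text{for all }j\ne i.$$

Fix $1\le D\le100L^2$. For $0\le t\le T$, set
$$\eta:=\frac1{400D},\qquad\Lambda:=\Big(\frac{64L}\eta\Big)^2,\qquad\gamma_t:=16\big(\sqrt{K\Lambda t}+K\Lambda\big),\qquad\beta_t:=2-\frac1L\sum_{s=1}^t\frac1s\in[1,2].$$
The *scales* are $G_m:=2^m$ for $0\le m\le m^*$, where $m^*$ is the least integer with $G_{m^*}\ge T/\eta$. Note that $m^*=O(L)$.

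**Tickets.** Each round $t$ draws an independent ticket. It equals $(j,m)$ with probability
$$\pi_m(t):=\frac{\Lambda(t+G_m)}{G_m^2}\,\mathbf 1\{m<m^*,\ 2G_m>\gamma_t\},$$
and is blank otherwise. This is a valid distribution because $K\sum_m\pi_m(t)\le\frac1{48}+\frac14$.

**Estimates.** Define
$$Y_{j,m}(t):=\sum_{s\le t:\ \text{ticket }s=(j,m)}\frac{\rho_j(s)}{\pi_m(s)}.$$
Put $W_j(t,g):=0$ for $g\ge G_{m^*}$. For $m=m^*-1,\dots,0$, let $W_j(t,G_m)$ be the projection of $Y_{j,m}(t)$ onto the interval with center $W_j(t,G_{m+1})$ and radius $3\eta G_m$. Interpolate linearly in $g$ between consecutive scales.

Draw $Z_1,\dots,Z_K$ independently, with density proportional to $e^{-3Lz}$ on $[0,1]$. The *score* of arm $j$ at accuracy $g$ is
$$X_j(t,g):=W_j(t-1,g)+\eta g(\beta_t+Z_j).$$
None of these quantities depends on the bids.

> **Algorithm 1: Leader with Random Boosts**
>
> Initialize $g_j(0)=\gamma_0$ for all $j$. In each round $t$:
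>
> 1. Let $h_j=g_j(t-1)\vee\gamma_t$ and $M_t=\max_jb_jX_j(t,h_j)$.
> 2. Let $g_j(t)$ be the least $g\ge h_j$ with $b_j\big(X_j(t,g)+g\big)\ge M_t$. Set $I_j(t)=b_jX_j(t,g_j(t))$.
> 3. Draw the ticket. If it is $(j,m)$, let the boost vector $o$ have $o_j=2G_m$ and zeros elsewhere. If it is blank, let $o=0$.
> 4. Play $A_t=\arg\max_l\{I_l(t)+b_lo_l\}$.

The *level* $g_j(t)$ records how far arm $j$ has ever trailed the leader. The boosts ensure that every click needed at this level is observed, so the algorithm uses only bandit feedback (Lemma 2). The bids influence a score only through its level, and the projection keeps this influence small for every seed. An arm that trails and later recovers has a noisy score. The decay of its bonus $\eta g\beta_t$ pays for this noise.

### 3.1 Upper Bounds

**Theorem 1.** *Suppose that Algorithm 1 is run for $n\le T$ rounds.*

*(a) It is $D$-robust.*

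*(b) For every click table, $R^{\rm adv}(n)=O(DL^2\sqrt{Kn})$.*

*(c) In the stochastic setting, for every $\Delta\in(0,1]$,*
$$\mathbb E\sum_{t\le n}\Delta_{A_t}\mathbf 1\{\Delta_{A_t}\ge\Delta\}=O(KD^2L^3/\Delta).$$

*(d) An arm with $b_j\le\frac{\eta^2}{2T}\max_lb_l$ is never played.*

The proof is in Appendix B.

## 4 A Monotone Rule with Logarithmic Regret

Algorithm 1 tracks every arm with high confidence, which costs polylogarithmically many samples each time $t$ doubles. Logarithmic regret allows only a constant number. We therefore suppress apparently suboptimal arms through Theorem 1(d) and watch them with cheaper tests. Set
$$\varepsilon:=\tfrac14L^{-1/4},\quad n_0:=\lceil L^{3/4}\rceil,\quad N:=\lceil2L/\varepsilon^2\rceil,\quad t_1:=\lceil8KN/\varepsilon^2\rceil,\quad q:=\lceil3L/\varepsilon\rceil,\quad D:=2q+1.$$

**Warm-up.** Play each arm $n_0$ times in a fixed order. Let $a_j$ be the average click of arm $j$, and put $c_j:=(a_j-3\varepsilon)_+$. Then play the *default arm* $\arg\max_jb_ja_j$ until round $t_1$. If $T<2t_1$, extend the warm-up to the end of the horizon.

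**Epochs.** Epoch $r$ consists of rounds $t_r+1,\dots,t_{r+1}$, where $t_{r+1}=t_r+n_r$. Its length is $n_r=T-t_r$ if this is at most $\varepsilon^2t_r$, and $n_r=\lceil\varepsilon^2t_r/4\rceil$ otherwise. It follows that
$$\phi_r:=n_r/t_r\in[\varepsilon^2/4,\varepsilon^2],\qquad n_r\ge2KN,$$
and that the number of epochs is $\bar r=O(L^{3/2})$. Each epoch reserves $2KN$ rounds, using fresh randomness and ignoring the bids.

- *Test windows.* Place a block of $KN$ consecutive rounds uniformly at random in the epoch. Its $j$-th stretch of $N$ rounds belongs to arm $j$. Let $y_{j,r}$ be the smallest average of $\rho_j$ over a nonempty prefix of this stretch.
- *Audit rounds.* From the remaining rounds, draw disjoint sets of size $N$ uniformly at random, one for each arm. Let $x_{j,r}$ be the average of $\rho_j$ over the set of arm $j$.

With independent $U_{j,r}$ uniform on $[0,1]$, put
$$p_{j,r}:=\frac{U_{j,r}a_j+\phi_r}{U_{j,r}+\phi_r},\qquad u_{j,r}:=2(y_{j,r}\wedge p_{j,r})-a_j.$$
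The numbers $x_{j,r}$, $y_{j,r}$ and $u_{j,r}$ are defined by the click table, whether or not they are observed.

**Prices and weights.** The *price* $P_r$ estimates a reward rate that is available without the suppressed arms. It is given by $P_1:=\max_lb_lc_l$ and
$$P_{r+1}:=P_r\wedge\max\Big\{(1-\varepsilon)P_r,\ \max_lb_l\big(c_l\wedge(x_{l,r}-\varepsilon)\big)\Big\}.\tag{1}$$
Define
$$\theta_{j,r}:=\frac{(1-2\varepsilon)P_r}{b_j},\qquad\zeta_{j,r}:=\frac{a_j+2\varepsilon}{\theta_{j,r}}\vee\max_{r'<r}\frac{u_{j,r'}}{\theta_{j,r'}},\qquad w_{j,r}:=\big((1-\varepsilon)\vee(\zeta_{j,r}\wedge1)\big)^q.\tag{2}$$
Arm $j$ is *awake* in epoch $r$ if $w_{j,r}=1$, and *asleep* otherwise. Since $\zeta_{j,r}$ is nondecreasing in $r$, an awake arm stays awake. If $P_1=0$, we set all weights to $1$ and perform no audits or tests.

> **Algorithm 2: Sleep and Test**
>
> After the warm-up, do the following in each epoch $r$.
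>
> 1. In the unreserved rounds, run a fresh copy of Algorithm 1 with bids $(w_{j,r}b_j)_j$.
> 2. In the audit rounds of arm $j$, play $j$ if $b_jc_j>(1-\varepsilon)P_r$.
> 3. Let $\xi_{j,r}=\frac12\big((1-\varepsilon)\theta_{j,r}+a_j\big)$. If $p_{j,r}\ge\xi_{j,r}$, play $j$ in its test window until its running average there first falls below $\xi_{j,r}$.
> 4. In all other reserved rounds, play the default arm.

These observations suffice to compute all prices and weights. An arm that is not audited cannot affect (1). A test that is skipped or stopped early has $u_{j,r}<(1-\varepsilon)\theta_{j,r}$, so it cannot affect any weight.

### 4.1 Upper Bounds

**Theorem 2.** *Algorithm 2 is pointwise monotone. For every click table,*
$$R^{\rm adv}(T)=O(L^4\sqrt{KT}).$$
*For every stochastic instance, $R^{\rm sto}(T)=O(KL^7/\Delta_{\min})$, and*
$$\limsup_{T\to\infty}\frac{R^{\rm sto}(T)}{\log T}\le\sum_{j:\Delta_j>0}\frac{4\xi_j(1-\xi_j)_+\,b_j^2}{\Delta_j}\le\sum_{j:\Delta_j>0}\frac1{\Delta_j},\qquad\xi_j:=\frac12\Big(\mu_j+\frac{v^*}{b_j}\Big).$$

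The proof is in Appendix C.

Babaioff et al. (2015, Theorems 4.1 and 4.5) show that any ex-post monotone rule and any $\alpha\in(0,1)$ yield a mechanism with three properties. It is truthful for every click table, in expectation over its own seed. It is individually rational for every click table and seed. Its allocation agrees with that of the rule with probability at least $1-K\alpha$. Taking $\alpha=1/(KT)$ adds at most $1$ to the regret.

**Corollary 1.** *There is an individually rational pay-per-click auction that is truthful for every click table, in expectation over its seed, and satisfies all the regret bounds of Theorem 2.*

As usual with this transformation, the payments include rare but large rebates.

### 4.2 Lower Bounds

We compare Theorem 2 with known lower bounds, which hold without monotonicity.

**Minimax rate.** With all bids equal to $1$, every rule has regret $\Omega(\sqrt{KT})$ on some click table (Auer et al., 2002). Theorem 2 matches this up to $O(L^4)$.

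**Asymptotic rate.** Consider Bernoulli clicks and a suboptimal arm with $\theta_j:=v^*/b_j<1$. For any rule with subpolynomial regret on all instances, this arm contributes at least $\Delta_j/\mathrm{kl}(\mu_j,\theta_j)$ to $\liminf R^{\rm sto}(T)/\log T$ (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020, Theorem 16.2). Here $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\mathrm{kl}(\mu,\theta)\le(\theta-\mu)^2/(\theta(1-\theta))$, our term for arm $j$ exceeds the lower bound by a factor of at most $4/(1-\theta_j)$. The ratio tends to $2$ as $\mu_j\uparrow\theta_j$.

## 5 Conclusions and Future Work

A single pointwise monotone rule can have logarithmic regret on stochastic clicks and near-minimax regret on adversarial clicks. Several quantitative gaps remain. We do not attain the exact Lai–Robbins constant or the exact rate $\sqrt{KT}$. Our $\log T$ bound is asymptotic, and its finite-time counterpart has additional logarithmic factors. We leave open whether any of these losses is forced by monotonicity.

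## A Auxiliary Lemmas

We use two standard inequalities.

- *Hoeffding (1963).* An average of $n$ samples in $[0,1]$, drawn independently or without replacement, exceeds its mean by $x$ with probability at most $e^{-2nx^2}$. The same holds for the lower tail.
- *Bernstein.* A sum of independent centered variables, each bounded by $B$ in absolute value and with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

The next statement is a form of the classical lemmas of Riesz and Pliss.

**Lemma 1.** *Let $\rho_1,\dots,\rho_n\in[0,1]$ and $\xi<1$. Call $s$ good if $\sum_{t=s}^{s'}(\rho_t-\xi)\ge0$ for all $s\le s'\le n$. Then there are at least $\sum_t(\rho_t-\xi)/(1-\xi)$ good indices.*

*Proof.* Partition $\{1,\dots,n\}$ from left to right. At a good index, cut off a singleton, whose sum is at most $1-\xi$. At any other index, cut off a block with negative sum. Add the sums of all the parts. ∎

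## B Analysis of Algorithm 1

For a boost vector $o$, write $V_l^o(t):=I_l(t)+b_lo_l$ and $A_t^o:=\arg\max_lV_l^o(t)$. These quantities, like the levels $g_l(t)$, are determined before ticket $t$ is drawn. Call the update of arm $j$ in round $t$ *binding* if $g_j(t)>g_j(t-1)\vee\gamma_t$.

### B.1 Basic Properties

**Lemma 2.** *The following hold for every seed and click table.*

*(i) $W_j(t,g)$ lies in $[0,6T]$, is nondecreasing in $t$, and is $3\eta$-Lipschitz in $g$. Hence $X_j(t,g)$ is $6\eta$-Lipschitz in $g$.*

*(ii) $\max_lI_l(t)=M_t\le I_j(t)+b_jg_j(t)$, with equality at a binding update. Consequently,*
$$b_jg_j(t)\le b_j\gamma_t\vee\max_{s\le t}\big(M_s-I_j(s)\big).\tag{3}$$

*(iii) The algorithm uses only observed clicks.*

*(iv) $M_s\le3M_t$ for $s\le t$.*

*Proof.* (i) The projection is nondecreasing in both the projected point and the center, and it preserves nonnegativity. Values at $G_m$ and $G_{m+1}$ differ by at most $3\eta(G_{m+1}-G_m)$. In particular, $W_j\le3\eta G_{m^*}\le6T$.

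(ii) The inequality is the condition in Step 2, and equality at a binding update follows from continuity. Such an update leaves $I_j(t)<M_t$. All other arms, including the maximizer in Step 1, keep level $h_j$. Thus $\max_lI_l(t)=M_t$. Inequality (3) follows by induction on $t$.

(iii) Round $t$ evaluates $X_j(t,g)$ only at $g\ge g_j(t-1)$. This involves only scales with $2G_m>g_j(t-1)$. If such a ticket $(j,m)$ was drawn in a round $s<t$, then $I_j(s)+2b_jG_m>M_s$ by (ii), so arm $j$ was played.

(iv) Let $g=g_j(s)$ and $g'=g_j(t)\ge g$. By (i),
$$W_j(t-1,g')\ge\tfrac13W_j(s-1,g')\ge\tfrac13W_j(s-1,g)-\eta(g'-g).$$
Hence $X_j(t,g')\ge\frac13W_j(s-1,g)+\eta g\ge\frac13X_j(s,g)$. ∎

**Lemma 3.** *For every click table, there is an event $\mathcal E$, determined by the tickets, with $\mathbb P(\mathcal E^c)\le T^{-2}$ and the following properties. On $\mathcal E$, $W_j(t,G_m)=Y_{j,m}(t)$ whenever $2G_m>\gamma_t$, and $|W_j(t,g)-S_j(t)|\le\eta g$ whenever $g\ge\gamma_t$.*

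*Proof.* Let $\mathcal E$ be the event that $|Y_{j,m}(t)-S_j(t)|\le\eta G_m$ for all $j,m,t$ with $2G_m>\gamma_t$. For $m=m^*$, this holds because $Y_{j,m^*}=0$ and $T\le\eta G_{m^*}$. For $m<m^*$, the difference is a sum of independent centered variables bounded by $G_m/\Lambda$, with total variance at most $G_m^2L/\Lambda$. Bernstein's inequality bounds each failure probability by $2e^{-\eta^2\Lambda/(4L)}=2e^{-1024L}$, and a union bound applies.

On $\mathcal E$, the estimates at consecutive scales in this range differ by at most $3\eta G_m$. By downward induction, no projection changes them. The last claim follows by interpolation. ∎

### B.2 Monotonicity

**Lemma 4.** *Consider two runs with the same tickets and clicks, the second marked by primes.*

*(i) If $Z'=Z$ and $b_l'=\lambda_lb_l$ with $1-\sigma\le\lambda_l\le1$ for all $l$, then $|I_l'(t)-\lambda_lI_l(t)|\le84\eta\sigma M_t$ for all $l$.*

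*(ii) Suppose that the runs differ only in $Z_j'>Z_j$, and put $d:=\eta b_jg_j(t)(Z_j'-Z_j)$. Then $|g_j'(t)-g_j(t)|\le6\eta g_j(t)$, and $|I_l'(t)-I_l(t)-d\mathbf 1\{l=j\}|\le d/4$ for all $l$.*

*Proof.* Define $H(g):=\min_{s\le t}\{X_l(s,g)+g-M_s/b_l\}$. By Lemma 2(i), each function in this minimum is continuous and increases with slope at least $1/2$. By induction on $t$, $g_l(t)$ is the least $g\ge\gamma_t$ with $H(g)\ge0$.

Write $g=g_l(t)$ and $g'=g_l'(t)$. If $g'>g$, then $H'(g')=0\le H(g)$. If $g'<g$, then $H(g)=0\le H'(g')$. In both cases $|g'-g|\le2|H'(g)-H(g)|$, so
$$|g_l'(t)-g_l(t)|\le2\eta g_l(t)|Z_l'-Z_l|+2\max_{s\le t}\Big|\frac{M_s'}{b_l'}-\frac{M_s}{b_l}\Big|.\tag{4}$$
Let $E:=\max_{s\le t}|M_s'-M_s|$.

(i) For $s\le t$, Lemma 2(iv) gives $|M_s'-\lambda_lM_s|\le E+3\sigma M_t$. By (4) and the Lipschitz property,
$$|I_l'(s)-\lambda_lI_l(s)|\le12\eta(E+3\sigma M_t).$$
Therefore $E\le3\sigma M_t+12\eta(E+3\sigma M_t)$. This implies $E+3\sigma M_t\le7\sigma M_t$, and the claim follows.

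(ii) For $s\le t$, we have $g_j(s)\le g_j(t)$, so (4) gives $b_l|g_l'(s)-g_l(s)|\le2(d+E)$. The index $I_l(s)$ changes directly by $\eta b_jg_j(s)(Z_j'-Z_j)\mathbf 1\{l=j\}\le d$. Through its level, it changes by at most $12\eta(d+E)$. Hence $E\le d+12\eta(d+E)$, so $d+E\le3d$. Both claims follow, since $36\eta\le1/4$. ∎

**Proof of Theorem 1(a).** Multiplying all bids by a common factor does not change the allocation. We may therefore assume that $b_i'=b_i$ and $e^{-D\delta}\le\lambda_l\le e^{-\delta}$ for $l\ne i$. By interpolating geometrically between $b$ and $b'$, we may also assume that $\delta\le1$.

Apply Lemma 4(i) with $\sigma=D\delta$, noting that $84\eta D\le1/4$. For the realized boost, it gives $|V_l'-\lambda_lV_l|\le\delta M_t/4$. If $i$ is played under $b$, then $V_i\ge V_l$ and $V_i\ge M_t>0$. Thus, for $l\ne i$,
$$V_i'-V_l'\ge(1-e^{-\delta}-\delta/2)V_i>0.\qquad∎$$

**Proof of Theorem 1(d).** We have $M_t\ge\eta\gamma_t\max_lb_l$ and $G_{m^*}\le2T/\eta$. The hypothesis thus gives $b_jG_{m^*}\gamma_t\le M_t$. In particular, $b_jG_{m^*}\le M_t/16$, and $b_jg_j(t)\le3M_t$ by (3). Every boost is at most $G_{m^*}$, and so is $W_j$. Hence $V_j^o(t)\le M_t/8+9\eta M_t<M_t$. ∎

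### B.3 Adversarial Regret

Fix the click table. For a boost vector $o$ and $t\ge0$, define the potential
$$\Phi_t^o:=\max_lb_l\big\{W_l(t,g_l(t))+\eta g_l(t)(\beta_t+Z_l)+o_l\big\}.$$

**Lemma 5.** *For each fixed $o$ and $t\ge1$, writing $A=A_t^o$,*
$$\mathbb E[\Phi_t^o-\Phi_{t-1}^o]\le\mathbb E[b_A\rho_A(t)+\omega_t^o]+O(1/T),$$
*where*
$$\omega_t^o:=\gamma_t-\gamma_{t-1}+\sum_l\big(g_l(t)-g_l(t-1)\big)\mathbf 1\{g_l(t)\le o_l\}.$$

*Proof.* Write $V_l=V_l^o(t)$.

*Step 1: the gain from the decaying bonus.* If the update of $A$ is binding, then $M_t\le V_A=M_t+b_A(o_A-g_A(t))$, so $g_A(t)\le o_A$. Otherwise, its level increases by at most $\gamma_t-\gamma_{t-1}$. In both cases, $g_A(t)-g_A(t-1)\le\omega_t^o$. Using the Lipschitz property and $\beta_{t-1}-\beta_t=1/(tL)$, we obtain
$$\Phi_{t-1}^o\ge V_A+\frac{\eta b_Ag_A(t)}{tL}-\omega_t^o.\tag{5}$$

*Step 2: the new observation.* Let $J_l\ge0$ be $b_l$ times the linear interpolation, at $g_l(t)$, of the increments $Y_{l,m}(t)-Y_{l,m}(t-1)$. Take $J_l=0$ if $g_l(t)\ge G_{m^*}$. Since $A$ and the levels are determined before ticket $t$, we have $\mathbb EJ_A\le\mathbb E[b_A\rho_A(t)]$.

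On $\mathcal E$, $\Phi_t^o=\max_l(V_l+J_l)$. In all cases, $\Phi_t^o\le V_A+6T$. With $F_l:=V_l-\max_{l'\ne l}V_{l'}$, it follows that
$$\Phi_t^o\le V_A+J_A+\sum_lJ_l\mathbf 1\{-J_l<F_l\le0\}+6T\,\mathbf 1_{\mathcal E^c}.\tag{6}$$

*Step 3: the cost of a change of leader.* Fix $l$. Throughout this step, condition on the tickets before round $t$ and on all perturbations except $Z_l$. Let $\bar g$ be the value of $g_l(t)$ when $Z_l=0$. By Lemma 4(ii), $g_l(t)\in[\bar g/2,2\bar g]$ for every value of $Z_l$, and $F_l$ increases in $Z_l$ with slope at least $\eta b_l\bar g/4$.

Let $Q$ be the sum of the increments $Y_{l,m}(t)-Y_{l,m}(t-1)$ over the at most four scales with $\bar g/4<G_m<4\bar g$. Then $Q$ is independent of $Z_l$, and
$$J_l\le b_lQ,\qquad\mathbb EQ\le4,\qquad Q\le\kappa:=\frac{16\bar g^2}{\Lambda(t+4\bar g)}.$$
The values of $Z_l$ for which $-b_l\kappa<F_l\le0$ form a set of diameter at most
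$$s:=\frac{4\kappa}{\eta\bar g}=\frac{64\bar g}{\eta\Lambda(t+4\bar g)}\le\frac1{3L}.$$
If this set is nonempty, let $z^*$ be its supremum. Then $A=l$ whenever $Z_l>z^*$. The truncated exponential law of $Z_l$ gives
$$\mathbb P(-b_l\kappa<F_l\le0)\le(e^{3Ls}-1)\Big(\mathbb P(Z_l>z^*)+\frac1{e^{3L}-1}\Big)\le6Ls\big(\mathbb P(A=l)+T^{-3}\big).$$
The final bound also holds if the set is empty. Since $\Lambda\ge3072L^2/\eta^2$,
$$\mathbb E\big[J_l\mathbf 1\{-J_l<F_l\le0\}\big]\le\frac{1536\,Lb_l\bar g}{\eta\Lambda t}\,\mathbb P(A=l)+\frac8{T^3}\le\mathbb E\Big[\frac{\eta b_lg_l(t)}{tL}\mathbf 1\{A=l\}\Big]+\frac8{T^3}.$$
Remove the conditioning and sum over $l$. Up to $8K/T^3$, the expectation of the sum in (6) is cancelled by the gain in (5). ∎

**Proof of Theorem 1(b).** Let $\pi_o(t)$ be the probability of boost $o$ in round $t$. Ticket $t$ is independent of all the arms $A_t^o$. By Lemma 5, the expected reward is therefore at least
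$$\sum_{t\le n}\sum_o\pi_o(t)\,\mathbb E[\Phi_t^o-\Phi_{t-1}^o-\omega_t^o]-O(1).$$

Consider the boost $o$ of a ticket $(j,m)$, and write $\Phi_t^o=\Phi_t^0+\Gamma_t$, where $0\le\Gamma_t\le2G_m$. The sequence $\pi_m(t)$ increases until it drops to zero. On $t\le n$, it is thus a nonnegative combination of indicators of intervals, with total weight $\hat\pi_m:=\max_{t\le n}\pi_m(t)$. Hence
$$\sum_{t\le n}\pi_m(t)(\Gamma_t-\Gamma_{t-1})\ge-2G_m\hat\pi_m.$$
Moreover, the level increments counted in $\omega_t^o$ sum to at most $2G_m$. The expected reward is consequently at least
$$\mathbb E[\Phi_n^0-\Phi_0^0]-\gamma_n-4K\sum_mG_m\hat\pi_m-O(1).$$

On $\mathcal E$, $\Phi_n^0\ge\max_jb_jS_j(n)$. Also, $\Phi_n^0\ge0$ and $\Phi_0^0\le\gamma_0$ always hold. Since $\pi_m(t)>0$ requires $2G_m>\gamma_t$, we have $KG_m\hat\pi_m\le K\Lambda+\sqrt{K\Lambda n}\le\gamma_n$. The regret is therefore $O(L\gamma_n)$.

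This is $O(L\sqrt{K\Lambda n})$ if $K\Lambda\le n$. Otherwise, the trivial bound $n$ gives the same conclusion. Finally, $\sqrt\Lambda=O(DL)$. ∎

### B.4 Stochastic Regret

**Proof of Theorem 1(c).** By Lemma 3 and Hoeffding's inequality, with probability $1-O(T^{-2})$ both $\mathcal E$ holds and $|S_l(t-1)-\mu_lt|\le\gamma_t$ for all $l,t$. On this event,
$$-\gamma_t\le I_l(t)-(v^*-\Delta_l)t\le\gamma_t+4\eta b_lg_l(t).$$
Let $B_t:=\max_{s\le t}(M_s-v^*s)_+$. By (3), $b_lg_l(t)\le B_t+\Delta_lt+\gamma_t$. Substituting gives
$$I_l(t)\le v^*t-(1-4\eta)\Delta_lt+(1+4\eta)\gamma_t+4\eta B_t.$$
Maximizing over arms and earlier rounds shows that $B_t\le2\gamma_t$. Hence $I_l(t)\le v^*t-\Delta_lt/2+2\gamma_t$, while $M_t\ge v^*t-\gamma_t$.

The arm played under boost $o$ thus satisfies $\Delta_{A_t}t\le6\gamma_t+2o_{A_t}$. Either $\Delta_{A_t}\le12\gamma_t/t$, or the ticket has a scale with $\Delta_{A_t}\le8G_m/t$. Counting only gaps of at least $\Delta$, the first case contributes at most
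$$\frac1\Delta\sum_{t\le n}\Big(1\wedge\frac{12\gamma_t}t\Big)^2=O\Big(\frac{K\Lambda L}\Delta\Big).$$
In expectation, the second case contributes at most
$$K\sum_{t\le n}\ \sum_{m:\,8G_m\ge\Delta t}\pi_m(t)\Big(1\wedge\frac{8G_m}t\Big)\le K\sum_{t\le n}\ \sum_{m:\,8G_m\ge\Delta t}\frac{9\Lambda}{G_m}=O\Big(\frac{K\Lambda L}\Delta\Big).\qquad∎$$

## C Analysis of Algorithm 2

This appendix proves Theorem 2.

### C.1 Monotonicity

Fix the seed and click table. This fixes the reserved rounds and all of $a_j$, $x_{j,r}$, $y_{j,r}$, $p_{j,r}$ and $u_{j,r}$. Multiply $b_i$ by $e^\delta$, where $\delta>0$.

By induction in (1), each $P_r$ is nondecreasing in every bid and homogeneous of degree one. It is therefore multiplied by a factor in $[1,e^\delta]$. Consequently, $\theta_{i,r}$ is multiplied by a factor in $[e^{-\delta},1]$, and every other $\theta_{j,r}$ by a factor in $[1,e^\delta]$.

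By (2), $w_{i,r}$ is multiplied by a factor in $[1,e^{q\delta}]$, and every other weight by a factor in $[e^{-q\delta},1]$. This also holds when $P_1=0$, a condition that does not depend on the bids. Each ratio $w_{i,r}b_i/(w_{j,r}b_j)$ thus grows by a factor in $[e^\delta,e^{D\delta}]$. By Theorem 1(a), arm $i$ keeps every unreserved round that it received.

In a reserved round, the condition for playing its owner $j$ is an upper bound on $\theta_{j,r}$ that does not depend on the bids. It becomes easier to satisfy for $j=i$ and harder for $j\ne i$. If $i$ was the default arm, it remains so. Hence $i$ also keeps all the reserved and warm-up rounds that it received. ∎

### C.2 The Cost of Sleeping

If $T<2t_1$, both finite-time bounds follow from $t_1=O(KL^2)$. Assume from now on that $T\ge2t_1$. Define
$$C_{j,r}:=S_j(t_{r+1})-S_j(t_r),\qquad\hat v_r:=\max_{l\text{ awake in }r}b_l(x_{l,r}-\varepsilon)_+.$$
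An arm attaining $P_1$ is always awake, so the maximum is well defined.

**Lemma 6.** *For every click table and arm $j$,*
$$\mathbb E\sum_{r:\ j\text{ asleep}}\big(b_jC_{j,r}-n_r\hat v_r\big)\le2t_1+KN\bar r.$$

*Proof.* We may assume that $P_1>0$. We compare both terms with the price.

*Step 1: the awake arms earn the price.* Call epoch $r$ a *drop* if $P_{r+1}=(1-\varepsilon)P_r$. In any other epoch, some arm $l$ has both $b_lc_l$ and $b_l(x_{l,r}-\varepsilon)$ above $(1-\varepsilon)P_r$. This arm is awake because $a_l\ge c_l>\theta_{l,r}$. Hence $\hat v_r\ge(1-\varepsilon)P_r$.

For any $k$, summation by parts bounds the contribution of the drops:
$$\sum_{r\le k:\ \text{drop}}P_rn_r\le\varepsilon\sum_{r\le k}(P_r-P_{r+1})t_r\le\varepsilon\Big(t_1+\sum_{r\le k}P_rn_r\Big).$$
Thus, for every seed and every $k$,
$$\sum_{r\le k}n_r\hat v_r\ge(1-2\varepsilon)\sum_{r\le k}P_rn_r-t_1=\sum_{r\le k}b_j\theta_{j,r}n_r-t_1.\tag{7}$$

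*Step 2: a sleeping arm does not beat the price.* Condition on the randomness before an epoch $r$ in which $j$ is asleep. Put
$$d_r:=(\theta_{j,r}-a_j)/2>\varepsilon,\qquad\xi:=a_j+d_r.$$
Arm $j$ wakes if both $p_{j,r}\ge\xi$ and $y_{j,r}\ge\xi$. Let $f$ be the probability of this event. We claim that
$$fd_rt_r\ge C_{j,r}-\xi n_r-KN.\tag{8}$$

This is trivial if $\xi\ge1$. Otherwise, $\mathbb P(p_{j,r}\ge\xi)=\phi_r(1-\xi)/d_r$, which is at most $1$ because $\phi_r\le\varepsilon^2$. The start of the test window is uniform over all but at most $KN$ rounds of the epoch. Lemma 1 therefore gives
$$\mathbb P(y_{j,r}\ge\xi)\ge\frac1{n_r}\Big(\frac{C_{j,r}-\xi n_r}{1-\xi}-KN\Big).$$
The two events are independent, which proves (8).

Let $\Psi_r:=d_rt_r\mathbf 1\{j\text{ asleep in }r\}\ge0$. The sequence $d_r$ is nonincreasing, so the conditional expectation of $\Psi_r-\Psi_{r+1}$ is at least
$$d_r\big(t_r-(1-f)t_{r+1}\big)\ge fd_rt_r-d_rn_r\ge C_{j,r}-\theta_{j,r}n_r-KN.$$
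Summing over epochs and using $b_j\Psi_1\le t_1$, we obtain
$$\mathbb E\sum_{r:\ j\text{ asleep}}b_j(C_{j,r}-\theta_{j,r}n_r)\le t_1+KN\bar r.$$
The epochs in which $j$ sleeps form an initial segment, so (7) completes the proof. ∎

### C.3 Adversarial Regret

Apply Hoeffding's inequality to the audit rounds, conditionally on the test windows. We have $e^{-2N\varepsilon^2}\le T^{-4}$ and $K\bar r\le T$. Hence, with probability at least $1-T^{-3}$, $(n_r-KN)(x_{l,r}-\varepsilon)\le C_{l,r}$ for all $l,r$. On this event,
$$n_r\hat v_r\le\max_{l\text{ awake}}b_lC_{l,r}+KN.$$
Epochs in which $j$ is awake contribute nonpositive terms to the next sum, so Lemma 6 yields
$$\mathbb E\sum_r\Big(b_jC_{j,r}-\max_{l\text{ awake}}b_lC_{l,r}\Big)=O(t_1+KN\bar r)=O(KL^3).$$

The weights and reserved rounds of an epoch are independent of the seed of its copy of Algorithm 1. True rewards are at least the weighted rewards, with equality for awake arms. By Theorem 1(b), the conditional expected reward in epoch $r$ is at least
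$$\max_{l\text{ awake}}b_lC_{l,r}-2KN-O(DL^2\sqrt{Kn_r}).$$
Now $\sum_r\sqrt{n_r}\le\sqrt{\bar rT}$, $D=O(L^{5/4})$ and $\bar r=O(L^{3/2})$. Including the warm-up, the regret is $O(L^4\sqrt{KT}+KL^3)$. This is $O(L^4\sqrt{KT})$ because $K\le T$. ∎

### C.4 Stochastic Regret

**Finite-time bound.** We prove the bound conditionally on *any* outcome of the warm-up, which the asymptotic bound will require.

Let $v_r:=\max_{l\text{ awake}}b_l\mu_l$. With probability at least $1-T^{-3}$, we have $\hat v_r\le v_r$ for all $r$. Whether an arm sleeps in epoch $r$ is independent of the clicks in that epoch. Applying Lemma 6 to an optimal arm and averaging over the clicks therefore gives
$$\mathbb E\sum_rn_r(v^*-v_r)=O(KL^3).\tag{9}$$

Let $\widetilde\Delta_l$ be the gap of arm $l$ under the weighted bids of epoch $r$. Then $\Delta_l\le v^*-v_r+\widetilde\Delta_l$. Each of $\Delta_l$ and $v^*-v_r$ is either zero or at least $\Delta_{\min}$, so
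$$\Delta_l\le2(v^*-v_r)+\widetilde\Delta_l\mathbf 1\{\widetilde\Delta_l\ge\Delta_{\min}\}.$$
Sum this over the arms played in unreserved rounds, and apply (9) and Theorem 1(c). The remaining rounds number $O(KL^3)$. The total regret is
$$O\big(KL^3+\bar rKD^2L^3/\Delta_{\min}\big)=O(KL^7/\Delta_{\min}).$$

**Asymptotic bound.** Fix the instance and let $T\to\infty$. Let $\mathcal A$ be the event that $|a_l-\mu_l|\le\varepsilon$ for all $l$. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le2K\exp(-L^{1/4}/8)$. By the conditional finite-time bound, $\mathcal A^c$ contributes $o(1)$ to the regret.

Let $\mathcal B$ be the event that $x_{l,r}\ge\mu_l-\varepsilon$ and $y_{l,r}\le\mu_l+\varepsilon$ for all $l,r$. Since $y_{l,r}$ is at most the average over the whole window, $\mathbb P(\mathcal B^c)\le2T^{-3}$. Thus $\mathcal B^c$ also contributes $o(1)$.

For all large $T$, the following hold on $\mathcal A\cap\mathcal B$.

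1. The default arm is optimal, and $P_1\in[v^*-4\varepsilon,v^*]$ is attained by an optimal arm $l$.
2. This arm has $c_l\le\mu_l-2\varepsilon\le x_{l,r}-\varepsilon$, so $P_r=P_1$ for every $r$.
3. Every suboptimal arm $j$ has $b_jc_j\le b_j\mu_j<(1-\varepsilon)P_1$, so it is never audited.
4. Every suboptimal arm $j$ has $(a_j+2\varepsilon)\vee u_{j,r}\le\mu_j+3\varepsilon<(1-\varepsilon)\theta_{j,1}$. Hence $w_{j,r}=(1-\varepsilon)^q\le T^{-3}$. By Theorem 1(d), Algorithm 1 never plays it.

After its first $n_0=o(\log T)$ pulls, a suboptimal arm $j$ is therefore played only in tests, all of which use the threshold $\xi:=\xi_{j,1}$. Uniformly on $\mathcal A$, we have $\xi\to\xi_j>\mu_j$ and $a_j\to\mu_j$. It remains to count the pulls that tests with this fixed threshold would make. For this count we condition only on the warm-up.

The test in epoch $r$ starts with probability at most $\phi_r(1-\xi)_+/(\xi-a_j)$. Once started, it ends at a bounded stopping time, at which the sum of the terms $\rho_j(t)-\xi$ is at least $-\xi$. By Wald's identity, its expected length is at most $\xi/(\xi-\mu_j)$. Moreover,
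$$\sum_r\phi_r\le(1+\varepsilon^2)\sum_r\log(t_{r+1}/t_r)\le(1+\varepsilon^2)\log T.$$
The expected number of test pulls is thus at most
$$\Big(\frac{\xi_j(1-\xi_j)_+}{(\xi_j-\mu_j)^2}+o(1)\Big)\log T.$$
Since $\xi_j-\mu_j=\Delta_j/(2b_j)$, multiplying by $\Delta_j$ and summing over the suboptimal arms proves the asymptotic bound. ∎
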